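\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Let}{\coloneqq}
\newcommand{\tr}{^{\top}}
\newcommand{\opt}{_\star}
\newcommand{\Trc}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Ks}{\mathcal{K}_{\mathrm{s}}}
\newcommand{\Cy}{C_{\mathrm{y}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Pw}{\mathsf{P}}
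\newcommand{\vS}{v^{\mathrm{S}}}
\newcommand{\vD}{v^{\mathrm{D}}}

\title[Distributional robustness with unmeasured states]{Sharp Limits on the Distributional Robustness of $\Ht$ Synthesis with Unmeasured States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under full state feedback, every standard $\Ht$-optimal gain is also optimal against any ambiguity set of i.i.d.\ zero-mean disturbances with bounded covariances.
We determine how much of this property survives under linear dynamic output feedback when $c$ state directions are not measured.
For every such ambiguity set that excites all disturbance directions, we give an exact finite-dimensional formula for the largest factor by which a standard optimum can exceed the robust optimal cost.
For rotation-invariant sets, the factor is at most $1+c/3$ if $c\le9$ and $(1+\sqrt c)^2/4$ if $c\ge9$, whatever the size of the set and the dimensions of the plant.
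With more than $c$ disturbance channels, Kullback--Leibler and Wasserstein-2 balls around the standard normal distribution approach these constants as the radius grows.
At a fixed radius, the sharp bound over all dimensions is a Kantorovich constant.
Finally, the best factor that a single controller can guarantee for all rotation-invariant sets at once is $(1/4+o(1))\sqrt c$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A controller designed for one disturbance model usually has to operate under another.
Distributionally robust (DR) control accounts for this by minimizing the worst cost over an ambiguity set of distributions.
Whether the extra modeling effort pays off depends on how far the nominal controller can be from the robust optimum.

For $\Ht$ synthesis with full state feedback, Sharifi Kolarijani et al.~\cite{source} show that there is no gap at all.
Every stabilizing gain that is optimal for unit covariance is optimal for every ambiguity set of i.i.d.\ zero-mean disturbances with bounded covariances~\cite[Thm.~3.7]{source}.
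They obtain this from a Pythagorean identity and from the Loewner minimality of a closed-loop Gramian, and they need no regularity beyond attainment of the optimum.
They also point out that the argument depends on measuring the whole state.

With partial measurements, the optimal controller depends on the covariance through its state estimator.
Minimax designs for uncertain second-order statistics go back to~\cite{looze,verdu}.
Recent work proves optimality of linear policies for Wasserstein and related ambiguity sets~\cite{taskesen,schobi} and gives convex synthesis procedures~\cite{gramlich}.
The effect of a wrong covariance on a given Kalman filter is also classical~\cite{heffes}.
The closest result we know that holds uniformly over models comes from regression.
There, the Kantorovich inequality shows that ordinary least squares loses at most a factor $(1+\kappa)^2/(4\kappa)$ when the true error covariance has condition number $\kappa$~\cite{watson,bloomfield}.
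Bounds of this type diverge as the uncertainty grows.
For rotation-invariant ambiguity sets, comparing the trace with the largest eigenvalue gives a second bound, equal to the number $p$ of disturbance channels.
Neither bound reflects how much of the state is measured, so neither recovers the result of~\cite{source}.

In this paper, we show that the loss is controlled by the number $c$ of unmeasured state directions.
We work with discrete-time linear time-invariant (LTI) plants, LTI controllers of any order, and i.i.d.\ zero-mean disturbances.
The \emph{price} $\pi_c(\D)$ of an ambiguity set $\D$ is the supremum, over plants with at most $c$ unmeasured states, of the DR cost of a standard $\Ht$-optimal controller divided by the optimal DR cost.
We assume that $\D$ has bounded covariances and excites every disturbance direction.
Singular control penalties and singular Gramians are allowed.
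Our \textbf{main contributions} are as follows.
\begin{itemize}
\item \textbf{The exact price.}
We express $\pi_c(\D)$ as a supremum over one $p\times p$ matrix and two $c\times p$ matrices (Theorem~\ref{thm:exact}).
For $c\ge1$, the price equals one only if the DR cost is a multiple of the standard cost (Corollary~\ref{cor:one}).

\item \textbf{A sharp bound independent of radius and dimension.}
If the worst-case variance is the same in every direction, as it is for rotation-invariant sets, then
\begin{equation}\label{eq:phi}
\pi_c(\D)\le\phi(c),\qquad\text{where}\quad
\phi(s)\Let\begin{cases}1+s/3,&0\le s\le 9,\\[2pt] (1+\sqrt s)^2/4,& s\ge 9.\end{cases}
\end{equation}
The constant is best possible for every $c$ when $p>c$ (Theorem~\ref{thm:free}).
Thus one unmeasured state costs at most a factor $4/3$.

\item \textbf{Sharp constants for specific ambiguity sets.}
For balls around $\mathcal N(0,I)$ and $p>c$, the supremum of the price over all radii is exactly $\phi(c)$ in the Kullback--Leibler (KL) and Wasserstein-2 (W2) cases, and $(1/4+o(1))\sqrt c$ in the Frobenius case (Proposition~\ref{prop:large}).
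At a fixed radius, the supremum over $c$ and $p$ is a Kantorovich constant (Proposition~\ref{prop:fixed}).

\item \textbf{The best common controller.}
The standard optimum can lose a factor of about $c/4$.
A different controller is within $(1/4+o(1))\sqrt c$ of optimal for all rotation-invariant sets simultaneously, and on some plants no controller improves this leading term (Theorem~\ref{thm:common}).
\end{itemize}

Section~\ref{sec:standard} describes the closed-loop Gramians that can occur with $c$ unmeasured states.
Section~\ref{sec:price} derives the price, and Section~\ref{sec:balls} evaluates it for the three families of balls.
Section~\ref{sec:common} treats common controllers, and Section~\ref{sec:final} discusses limitations.

\noindent\textbf{Notations.}
We write $\ell_2$ for the square-summable sequences $(\zeta_k)_{k\ge0}$ in $\R^q$.
For matrices, and for linear maps $G,G':\R^p\to\ell_2$, we set $\langle G,G'\rangle=\Trc(G^*G')$ and $\|G\|_F^2=\langle G,G\rangle$, where $G^*$ is the adjoint.
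The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\succeq$ is the Loewner order.
The standard basis vectors are $e_i$, and $J_k\Let\sum_{i\le k}e_ie_i\tr\in\R^{p\times p}$.
Terms $o(1)$ refer to $c\to\infty$.

\section{Standard $\Ht$ synthesis with unmeasured states}\label{sec:standard}

In this section, we show that the Loewner minimality of~\cite[Cor.~2.4]{source} fails only by a term of rank at most $c$.
We then construct plants on which every failure allowed by this description occurs.

\subsection{Closed-loop responses}

Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad z_t=Cx_t+Du_t,\qquad y_t=\Cy x_t,
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, disturbance $w_t\in\R^p$, performance signal $z_t\in\R^q$, and measurement $y_t$.
Throughout, $(A,B)$ is stabilizable and $(\Cy,A)$ is detectable.
The plant has \emph{at most $c$ unmeasured states} if $\dim\ker\Cy\le c$.

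\begin{Rem}[Noisy sensors]\label{rem:noise}
A measurement $y_t=\Cy x_t+D_{\mathrm y}w_{t-1}$ fits~\eqref{eq:plant} once the vector $D_{\mathrm y}w_{t-1}\in\range(D_{\mathrm y})$ is appended to the state.
The number of unmeasured states is then $\dim\{x:\Cy x\in\range(D_{\mathrm y})\}\le n$.
This covers the usual model with independent process and sensor noise.
\end{Rem}

Let $\Ks$ be the set of causal finite-dimensional LTI controllers from $y$ to $u$ that internally stabilize~\eqref{eq:plant}.
For $K\in\Ks$, the closed loop has the form $z_t=\sum_{k\ge0}G_{K,k}w_{t-1-k}$.
We view its impulse response as the map $G_K:\R^p\to\ell_2$, $a\mapsto(G_{K,k}a)_{k\ge0}$, and define
\[
M_K\Let G_K^*G_K,\qquad \vS(K)\Let\Trc(M_K),\qquad \vS\opt\Let\inf_{K\in\Ks}\vS(K).
\]
For static state feedback, $M_K$ is the compressed observability Gramian of~\cite{source}.
A \emph{standard optimum} is a controller $K\opt\in\Ks$ that attains $\vS\opt$.

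We use the observer form of the Youla parametrization~\cite[Ch.~12]{zdg}.
Fix $K_0$ and $L$ such that $A+BK_0$ and $A+L\Cy$ are Schur.
The responses $G_K$, $K\in\Ks$, are exactly those of the controllers
\[
\hat x_{t+1}=A\hat x_t+Bu_t-L\tilde y_t,\qquad \tilde y_t=y_t-\Cy\hat x_t,\qquad u=K_0\hat x+Q\tilde y,
\]
where $Q$ ranges over the stable causal rational transfer matrices.
With $\tilde x\Let x-\hat x$, the closed loop reads
\begin{equation}\label{eq:youla}
\tilde x_{t+1}=(A+L\Cy)\tilde x_t+Ew_t,\qquad \tilde y_t=\Cy\tilde x_t,\qquad z=C\tilde x+(T_0+TQ)\tilde y.
\end{equation}
Here $T_0$ and $T$ are stable, causal, rational, and independent of $Q$.
Consequently, the closure $\GG$ of $\{G_K:K\in\Ks\}$ in the norm $\|\cdot\|_F$ is an affine space.

Let $\mathcal V\subset\ell_2$ be the closed span of the columns of the impulse response of $T$ and of all their delays.
Let $\Pi$ be the orthogonal projection onto $\mathcal V$.
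By~\eqref{eq:youla}, the difference of two elements of $\GG$ has range in $\mathcal V$.
Hence $(I-\Pi)G$ is the same for all $G\in\GG$.
Denoting its Gramian by $M_0\succeq0$, we have
\begin{equation}\label{eq:split}
G^*G=M_0+(\Pi G)^*(\Pi G),\qquad\forall G\in\GG.
\end{equation}

\subsection{Properties of the optimal response}

For each $\Sigma\succ0$, the projection theorem gives a unique minimizer of $\langle\Sigma,G^*G\rangle$ over $\GG$.
Our first result bounds the rank of the second term of~\eqref{eq:split} at this minimizer.

\begin{Lem}[Low-rank excess]\label{lem:rank}
Let the plant have at most $c$ unmeasured states, let $\Sigma\succ0$, and let $G$ minimize $\langle\Sigma,G^*G\rangle$ over $\GG$.
Then $\rank(\Pi G)\le c$.
\end{Lem}

\begin{proof}
Replacing $E$ by $E\Sigma^{1/2}$ replaces $G$ by $G\Sigma^{1/2}$ and does not change $\mathcal V$.
We may therefore take $\Sigma=I$.
Drive~\eqref{eq:youla} in steady state by a two-sided white sequence $(w_t)$ with unit covariance, and put $z_t=\sum_{k\ge0}G_kw_{t-1-k}$.
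In the Hilbert space of square-integrable random variables, define the following closed subspaces:
\begin{itemize}
\item $\mathcal Y$ is generated by the components of $\tilde y_t$ for $t\le0$;
\item $\mathcal X$ is generated by $\mathcal Y$ and the components of $\tilde x_0$;
\item $\mathcal F$ is generated by the components of $w_t$ for $t\ge0$.
\end{itemize}
We have $\mathcal X\perp\mathcal F$.
Since the components of $\Cy\tilde x_0$ lie in $\mathcal Y$, the orthogonal complement $\mathcal E$ of $\mathcal Y$ in $\mathcal X$ has dimension at most $c$.

The space $\mathcal X\oplus\mathcal F$ contains the components of $\tilde x_t$ for $t\ge0$, and hence those of $\tilde y_t$ for all $t$.
By~\eqref{eq:youla}, it contains the components of the performance signal at every time $t\ge0$, for every controller.
The map from a response to its performance signal at time $t$ is an isometry, so the same holds for the limit response $G$.

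Let $\zeta$ be a possibly delayed column of the impulse response of $T$.
It is absolutely summable, so
\[
\xi\Let\sum_{k\ge0}\zeta_k\tr z_k\in\mathcal X\oplus\mathcal F
\]
is well defined.
Fix a component $i$ of $\tilde y$ and an integer $j\ge0$.
Adding a suitable pure delay to one entry of $Q$ changes the performance signal at time $0$ by $\sum_k\zeta_k\,\tilde y_{-k-j,i}$.
The minimizer $G$ is orthogonal to this direction of $\GG$.
By stationarity,
\[
0=\sum_{k\ge0}\EE\big[\zeta_k\tr z_0\,\tilde y_{-k-j,i}\big]
=\sum_{k\ge0}\EE\big[\zeta_k\tr z_k\,\tilde y_{-j,i}\big]=\EE[\xi\,\tilde y_{-j,i}].
\]
Thus $\xi\perp\mathcal Y$, that is, $\xi\in\mathcal E\oplus\mathcal F$.
As $w_{-1}$ is orthogonal to $\mathcal F$, we obtain
\[
G^*\zeta=\sum_{k\ge0}G_k\tr\zeta_k=\EE[\xi\,w_{-1}]\in\{\EE[\eta\, w_{-1}]:\eta\in\mathcal E\}.
\]
The right-hand side is a fixed subspace of $\R^p$ of dimension at most $c$.
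The sequences $\zeta$ span a dense subspace of $\mathcal V$, so $G^*\Pi$ has rank at most $c$.
\end{proof}

For regular problems, the lemma reflects the classical fact that the optimal estimator needs only $c$ states~\cite{tse}.
The proof above uses the Hilbert-space methods of stochastic realization theory~\cite{lindquist} and requires no Riccati equation.
It allows us to compare the optimum with any other response through finite matrices.

\begin{Prop}[Reduction to matrices]\label{prop:reduce}
In the setting of Lemma~\ref{lem:rank}, for every $G'\in\GG$ there are $\Gamma,\Lambda\in\R^{c\times p}$ such that
\begin{equation}\label{eq:reduce}
G^*G=M_0+\Gamma\tr\Gamma,\qquad (G')^*G'\succeq M_0+\Lambda\tr\Lambda,\qquad \Trc\big(\Sigma\,\Gamma\tr(\Lambda-\Gamma)\big)=0.
\end{equation}
\end{Prop}

\begin{proof}
By Lemma~\ref{lem:rank}, there is an isometry $V:\R^c\to\ell_2$ whose range contains that of $\Pi G$.
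Set $\Gamma=V^*\Pi G$ and $\Lambda=V^*\Pi G'$.
Since $\Pi G=V\Gamma$ and $VV^*\preceq I$, the first two relations follow from~\eqref{eq:split}.
Since $G'-G=\Pi(G'-G)$, we also have $G^*(G'-G)=\Gamma\tr(\Lambda-\Gamma)$.
The last relation is therefore the optimality condition for $G$ along the line through $G'$.
\end{proof}

\subsection{Realization by a plant}

For $c\ge1$, we call a triple $(M_0,\Gamma,\Lambda)$ \emph{$c$-admissible} if
\[
0\preceq M_0\in\R^{p\times p},\qquad \Gamma,\Lambda\in\R^{c\times p},\qquad\Gamma\ne0,\qquad\langle\Gamma,\Lambda-\Gamma\rangle=0.
\]
The next result is a converse of Proposition~\ref{prop:reduce} for $\Sigma=I$.
All our lower bounds rest on it.

\begin{Prop}[Realization]\label{prop:realize}
For every $c$-admissible triple, there are a single-input plant with at most $c$ unmeasured states, a standard optimum $K\opt$, and a controller $K'\in\Ks$ such that
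\[
M_{K\opt}=M_0+\Gamma\tr\Gamma,\qquad M_{K'}\preceq M_0+\Lambda\tr\Lambda.
\]
\end{Prop}

\begin{proof}
We first normalize the triple.
Take a polar decomposition $\Gamma\Lambda\tr=PO$ with $P\succeq0$ and $O$ orthogonal.
Then $\Trc (P)\ge\Trc(PO)=\|\Gamma\|_F^2>0$.
Replace $\Lambda$ by $(\|\Gamma\|_F^2/\Trc (P))\,O\Lambda$.
This preserves admissibility, does not increase $\Lambda\tr\Lambda$, and makes $\Gamma(\Lambda-\Gamma)\tr$ symmetric.
After multiplying $\Gamma$ and $\Lambda$ on the left by a common orthogonal matrix, we may assume that $\Gamma(\Lambda-\Gamma)\tr$ is diagonal.
Its trace is zero.
Let $\gamma_0,\dots,\gamma_{c-1}$ and $\delta_0,\dots,\delta_{c-1}$ be the rows of $\Gamma$ and $\Lambda-\Gamma$, and extend both lists by zeros.
We then have
\begin{equation}\label{eq:shift}
\sum_{j\ge0}\gamma_{j+k}\,\delta_j\tr=0,\qquad\forall k\ge0.
\end{equation}

We next build the plant.
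The scalar signal $s_t=\sum_k\gamma_kw_{t-1-k}$ has a minimal realization
\[
\eta_{t+1}=A_\eta\eta_t+E_\eta w_t,\qquad s_t=h\tr\eta_t,
\]
of order at most $c$, with $A_\eta$ nilpotent.
Choose coordinates in which its controllability Gramian is $I$.
The matrix $[A_\eta\ \ E_\eta]$ then has orthonormal rows, and we complete it to an orthogonal matrix $U$ by adding $p$ rows.
Let $E$ consist of the last $p$ columns of $U$.
The plant has state $x=(\eta,y)$, measurement $y$, and equations
\[
\begin{bmatrix}\eta_{t+1}\\y_{t+1}\end{bmatrix}=U\begin{bmatrix}\eta_t\\w_t\end{bmatrix},\qquad
z_t=\begin{bmatrix}M_0^{1/2}E\tr x_t\\ h\tr\eta_t+u_t\end{bmatrix}
=\begin{bmatrix}M_0^{1/2}w_{t-1}\\ s_t+u_t\end{bmatrix}.
\]
Only $\eta$ is unmeasured.
Since $A$ is nilpotent and $B=0$, the set $\Ks$ consists of the stable controllers.

Drive the plant in steady state by white noise with unit covariance.
For every $N\ge1$, the components of $(\eta_{-N},w_{-N},\dots,w_{-1})$ are orthonormal.
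Applying $U$ a total of $N$ times shows that the components of $(\eta_0,y_0,\dots,y_{1-N})$ form another orthonormal basis of the same space.
In particular, $\eta_0$ is orthogonal to $y_t$ for all $t\le0$, and hence to $u_0$ under every stable controller.
It follows that $\EE[(s_0+u_0)^2]=\EE[s_0^2]+\EE[u_0^2]$.
So $K\opt=0$ is a standard optimum, and its Gramian is $M_0+\Gamma\tr\Gamma$.

Finally, let $d=\sum_k\delta_kw_{-1-k}$.
By~\eqref{eq:shift},
\[
h\tr A_\eta^k\,\EE[\eta_0d]=\EE[s_kd]=0,\qquad\forall k\ge0.
\]
Observability gives $\EE[\eta_0d]=0$.
The second basis with $N=c$ now shows that $d$ is a linear function of $y_0,\dots,y_{1-c}$.
This function defines a finite impulse response controller $K'$ with $u_0=d$.
Under $K'$, the impulse response of $s+u$ lists the rows of $\Lambda$, so $M_{K'}=M_0+\Lambda\tr\Lambda$ for the normalized triple.
\end{proof}

The orthogonal completion is the usual lossless embedding of a state-space model; see, e.g.,~\cite{lindquist}.
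Its role here is to produce the term $M_0$ without hiding further states and without revealing $\eta$.

\begin{Ex}[One unmeasured state]\label{ex:one}
Let $x_{t+1}=w_t\in\R^2$, $y=x_1-\sqrt2\,x_2$, and $z=(x_1+u,\,x_2)$, where the subscripts in $y$ and $z$ denote components.
The standard optimum is $u=-y/3$, with
\[
M_{K\opt}=\frac19\begin{bmatrix}4&2\sqrt2\\2\sqrt2&11\end{bmatrix}.
\]
Its eigenvalues are $4/3$ and $1/3$, whereas $u=0$ has Gramian $I$.
If the disturbance power may be concentrated in any direction, the standard optimum is thus worse than the zero controller by a factor $4/3$.
\end{Ex}

\section{The price of standard $\Ht$ synthesis}\label{sec:price}

In this section, we combine the two propositions above into an exact formula for the price, and then derive the bound~\eqref{eq:phi}.

\subsection{Exact formula}

If the $w_t$ are i.i.d.\ with a zero-mean law $\Pw$ of covariance $\Sigma_\Pw$, the steady-state value of $\EE\|z_t\|_2^2$ is $\langle\Sigma_\Pw,M_K\rangle$; see~\cite[Lem.~3.1]{source}.
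For a set $\D$ of such laws, define
\[
\Psi(M)\Let\sup_{\Pw\in\D}\langle\Sigma_\Pw,M\rangle,\qquad \vD(K)\Let\Psi(M_K),\qquad\vD\opt\Let\inf_{K\in\Ks}\vD(K).
\]
The following assumption is in force from now on.

\begin{As}[Ambiguity]\label{as:amb}
The set $\D$ is a nonempty set of zero-mean laws on $\R^p$ with uniformly bounded covariances, and $\Psi(ee\tr)>0$ for every $e\ne0$.
\end{As}

Let $\CC$ be the closed convex hull of the covariances in $\D$, so that $\Psi(M)=\max_{\Sigma\in\CC}\langle\Sigma,M\rangle$.
The function $\Psi$ is sublinear and monotone in the Loewner order.
Let $\kappa$ and $\underline\kappa$ be the maximum and minimum of $\Psi(ee\tr)$ over unit vectors $e$.
Then
\begin{equation}\label{eq:kappa}
\Sigma\preceq\kappa I\quad\forall\Sigma\in\CC,\qquad\qquad\Psi(M)\ge\underline\kappa\,\lambda_1(M)\quad\forall M\succeq0.
\end{equation}
We call $\D$ \emph{isotropic} if $\kappa=\underline\kappa$, and \emph{rotation-invariant} if $O\CC O\tr=\CC$ for every orthogonal $O$.
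Rotation-invariant sets are isotropic.

Let $\mathfrak P_c$ be the class of plants with at most $c$ unmeasured states and $\vS\opt>0$.
For these plants,~\eqref{eq:kappa} gives $\vD\opt\ge\underline\kappa\,\vS\opt/p>0$.
We exclude $\vS\opt=0$ because a standard optimum then has zero cost for every $\D$.
The price is
\[
\pi_c(\D)\Let\sup\frac{\vD(K\opt)}{\vD\opt},
\]
where the supremum runs over the plants in $\mathfrak P_c$ that have $p$ disturbance channels and a standard optimum $K\opt$.

\begin{Thm}[Exact price]\label{thm:exact}
We have $\pi_0(\D)=1$ and, for $c\ge1$,
\begin{equation}\label{eq:exact}
\pi_c(\D)=\sup\left\{\frac{\Psi(M_0+\Gamma\tr\Gamma)}{\Psi(M_0+\Lambda\tr\Lambda)}\;:\;(M_0,\Gamma,\Lambda)\text{ is $c$-admissible}\right\}.
\end{equation}
\end{Thm}

\begin{proof}
Let $K\opt$ be a standard optimum and $K\in\Ks$.
Proposition~\ref{prop:reduce} with $\Sigma=I$, $G=G_{K\opt}$, and $G'=G_K$ bounds $\vD(K\opt)/\vD(K)$ by a quotient of the form in~\eqref{eq:exact}.
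If $c=0$ or $\Gamma=0$, this quotient is at most one.
Otherwise the triple is admissible.
The right-hand side of~\eqref{eq:exact} is at least one, as $\Lambda=\Gamma$ shows.
Taking the supremum over $K$ gives $\pi_0(\D)=1$ and the inequality ``$\le$''.
Proposition~\ref{prop:realize} gives the reverse inequality.
\end{proof}

The case $c=0$ is the conclusion of~\cite[Thm.~3.7]{source}, here for dynamic controllers.
That conclusion extends to one unmeasured state only in a trivial situation.

\begin{Cor}[Exact robustness]\label{cor:one}
Let $c\ge1$.
Then $\pi_c(\D)=1$ if and only if $\kappa I\in\CC$, in which case $\vD=\kappa\,\vS$.
\end{Cor}

\begin{proof}
Sufficiency follows from~\eqref{eq:kappa}.
Conversely, suppose that $\pi_c(\D)=1$, so that $\pi_1(\D)=1$.
Let $M\succ0$ be a point at which $\Psi$ is differentiable.
The gradient $\Sigma$ lies in $\CC$ and satisfies $\Psi(M)=\langle\Sigma,M\rangle$.
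For a small vector $\gamma\ne0$, any $\delta\perp\gamma$, and any $t\in\R$, the triple $(M-\gamma\gamma\tr,\gamma\tr,(\gamma+t\delta)\tr)$ is $1$-admissible.
By~\eqref{eq:exact}, the function
\[
t\mapsto\Psi\big(M+t(\gamma\delta\tr+\delta\gamma\tr)+t^2\delta\delta\tr\big)
\]
is minimized at $t=0$.
Hence $\delta\tr\Sigma\gamma=0$.
Every nonzero vector is thus an eigenvector of $\Sigma$, and $\Sigma=(\Psi(M)/\Trc (M))I$.
Differentiability points of a convex function are dense, so we may let $M$ tend to $ee\tr$, where $e$ is a unit vector with $\Psi(ee\tr)=\kappa$.
Since $\CC$ is closed, it contains $\kappa I$.
\end{proof}

\subsection{A bound independent of the size of the ambiguity set}

Maximizing a concave quadratic shows that the function in~\eqref{eq:phi} satisfies
\begin{equation}\label{eq:phimax}
\phi(s)=\max_{0\le t\le1}\Big\{1-t^2+\tfrac14(t+\sqrt s)^2\Big\},
\end{equation}
with maximizer $t=\min\{1,\sqrt s/3\}$.
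For $c\ge1$, define
\[
\beta_c(\D)\Let\max\left\{\frac{\kappa\Trc (N)}{\Psi(N)}\;:\;N\succeq0,\ 1\le\rank (N)\le c\right\}.
\]
By~\eqref{eq:kappa}, $\beta_c(\D)\le c\,\kappa/\underline\kappa$.

\begin{Thm}[Sharp bound on the price]\label{thm:free}
Let $c\ge1$.
Then $\pi_c(\D)\le\phi(\beta_c(\D))$.
In particular, $\pi_c(\D)\le\phi(c)$ for every isotropic $\D$.
If $\D$ is isotropic and $p>c$, then also
\begin{equation}\label{eq:lower}
\pi_c(\D)\ge\frac{\kappa}{\Psi(J_{c+1})}\,\phi(c).
\end{equation}
For $p>c$, the set of zero-mean laws with $\EE\|w\|_2^2\le1$ has price exactly $\phi(c)$.
\end{Thm}

\begin{proof}
The condition $\langle\Gamma,\Lambda-\Gamma\rangle=0$ is equivalent to
\begin{equation}\label{eq:sphere}
\|\Gamma-\tfrac12\Lambda\|_F=\tfrac12\|\Lambda\|_F.
\end{equation}
Take an admissible triple, scaled so that $\Psi(M_0+\Lambda\tr\Lambda)=1$, and write $\beta=\beta_c(\D)$.
Since $\Lambda\tr\Lambda$ has rank at most $c$, we have $\kappa\|\Lambda\|_F^2\le\beta$.
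Fix $\Sigma\in\CC$ and let $t=\|\Lambda\Sigma^{1/2}\|_F$.
The scaling gives $t\le1$ and $\langle\Sigma,M_0\rangle\le1-t^2$.
By~\eqref{eq:kappa} and~\eqref{eq:sphere},
\[
\|\Gamma\Sigma^{1/2}\|_F\le\tfrac12\|\Lambda\Sigma^{1/2}\|_F+\sqrt\kappa\,\|\Gamma-\tfrac12\Lambda\|_F\le\tfrac12\big(t+\sqrt\beta\big).
\]
Thus $\langle\Sigma,M_0+\Gamma\tr\Gamma\rangle\le\phi(\beta)$ by~\eqref{eq:phimax}, and Theorem~\ref{thm:exact} gives the upper bound.

For the lower bound, let $t=\min\{1,\sqrt c/3\}$ and $e=te_1+\sqrt{1-t^2}\,e_{c+1}$.
Let $f$ be the first basis vector of $\R^c$, and set
\[
M_0=e_{c+1}e_{c+1}\tr,\qquad\Lambda=[\,I_c\ \ 0\,],\qquad\Gamma=\tfrac12\Lambda+\tfrac12\sqrt c\,fe\tr.
\]
This triple satisfies~\eqref{eq:sphere}, and $\Gamma e=\frac12(t+\sqrt c)f\ne0$, so it is admissible.
We have $M_0+\Lambda\tr\Lambda=J_{c+1}$ and $e\tr(M_0+\Gamma\tr\Gamma)e=\phi(c)$.
Now~\eqref{eq:lower} follows from~\eqref{eq:kappa} and~\eqref{eq:exact}.
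For the last set in the statement, $\Psi(M)=\lambda_1(M)$ for $M\succeq0$, so $\kappa=\Psi(J_{c+1})=1$.
\end{proof}

The use of~\eqref{eq:sphere} follows the familiar argument that an orthogonal projection on $\R^c$ has $\ell_\infty$ operator norm at most $(1+\sqrt c)/2$.
Lemma~\ref{lem:rank} is what makes the relevant dimension $c$ rather than $p$.
The term $M_0$ accounts for the two regimes in~\eqref{eq:phi}.
For $c<9$, the worst disturbance direction also excites the part of the cost that no controller can remove.
For $c\ge9$, it does not.

\section{The price for specific ambiguity sets}\label{sec:balls}

We now consider the three ambiguity sets of~\cite[Sec.~4]{source} with nominal law $\mathcal N(0,I)$ and radius $\epsilon>0$.
They consist of the zero-mean laws $\Pw$ that satisfy, respectively,
\[
\|\Sigma_\Pw-I\|_F\le\epsilon,\qquad \mathrm{KL}\big(\Pw\,\|\,\mathcal N(0,I)\big)\le\epsilon,\qquad \mathrm{W}_2\big(\Pw,\mathcal N(0,I)\big)\le\epsilon.
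\]
Among zero-mean laws with a given covariance, the Gaussian is closest to $\mathcal N(0,I)$ in both KL divergence and W2 distance.
This follows from the maximum entropy property and from Gelbrich's bound~\cite{gelbrich}.
In all three cases, therefore,
\begin{equation}\label{eq:balls}
\CC=\Big\{\Sigma\succeq0:\ \sum_{i=1}^p g(\lambda_i(\Sigma))\le g(\kappa)\Big\},
\end{equation}
with the following data:
\[
\begin{array}{lll}
\text{Frobenius:}&g(\lambda)=(\lambda-1)^2,&\kappa=1+\epsilon;\\[2pt]
\text{KL:}&g(\lambda)=\lambda-1-\log\lambda,\qquad&\kappa>1\text{ solves }g(\kappa)=2\epsilon;\\[2pt]
\text{W2:}&g(\lambda)=(\sqrt\lambda-1)^2,&\kappa=(1+\epsilon)^2.
\end{array}
\]
These sets are rotation-invariant.
Each $g$ is convex and nonnegative and vanishes only at $1$.
Let $g^{-1}$ be the inverse of its restriction to $[1,\infty)$.
Then
\begin{equation}\label{eq:proj}
\Psi(J_k)=k\,g^{-1}\big(g(\kappa)/k\big),\qquad 1\le k\le p.
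\end{equation}
Indeed, Jensen's inequality for the $k$ largest eigenvalues of $\Sigma$ gives ``$\le$'', and a matrix of the form $I+aJ_k$ attains the bound.

\subsection{Arbitrary radius}

The KL and W2 balls approach the worst case of Theorem~\ref{thm:free}.
The price of the Frobenius ball grows more slowly with $c$.

\begin{Prop}[Worst radius]\label{prop:large}
Let $p>c\ge1$.
For the KL and W2 balls,
\[
\sup_{\epsilon>0}\pi_c(\D)=\lim_{\epsilon\to\infty}\pi_c(\D)=\phi(c).
\]
For the Frobenius ball,
\[
\frac{\phi(c)}{\sqrt{c+1}}\le\sup_{\epsilon>0}\pi_c(\D)\le\phi(\sqrt c),
\]
and both bounds are $(1/4+o(1))\sqrt c$.
\end{Prop}

\begin{proof}
In the KL and W2 cases, $g(\lambda)/\lambda\to1$ as $\lambda\to\infty$.
Hence~\eqref{eq:proj} gives $\Psi(J_{c+1})/\kappa\to1$ as $\epsilon\to\infty$, and Theorem~\ref{thm:free} applies.

In the Frobenius case, $\Psi(J_{c+1})/\kappa\to\sqrt{c+1}$, so~\eqref{eq:lower} gives the lower bound.
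For $N\succeq0$ of rank at most $c$,
\[
\Psi(N)=\Trc (N)+\epsilon\|N\|_F\ge(1+\epsilon/\sqrt c)\Trc (N).
\]
Thus $\beta_c(\D)\le\sqrt c$, and the upper bound follows from Theorem~\ref{thm:free}.
\end{proof}

Process and sensor noise are often modeled as independent, each with its own ball.
If the two balls have the same type and radius and standard normal centers, the resulting set is isotropic.
The upper bound $\phi(c)$ then still holds, with $c$ as in Remark~\ref{rem:noise}.

\subsection{Fixed radius}

For small radii, the Kantorovich argument from regression~\cite{watson,bloomfield} gives a better bound.
We show that it is sharp for each of the three balls.

\begin{Prop}[Worst dimension]\label{prop:fixed}
For each of the three balls and every $\epsilon>0$,
\[
\pi_c(\D)\le\frac{(1+\kappa)^2}{4\kappa}.
\]
For fixed $\epsilon$, the price converges to this bound as $p=c\to\infty$.
\end{Prop}

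\begin{proof}
Take an admissible triple, and let $\Sigma\in\CC$ attain $\Psi(M_0+\Gamma\tr\Gamma)$.
Raising the eigenvalues of $\Sigma$ that are below $1$ to $1$ preserves~\eqref{eq:balls} and cannot lower the cost.
We may thus assume $I\preceq\Sigma\preceq\kappa I$.
The Kantorovich inequality~\cite[Sec.~7.4]{horn}, admissibility, and the Cauchy--Schwarz inequality give
\begin{align*}
\|\Gamma\Sigma^{1/2}\|_F^2\,\|\Gamma\Sigma^{-1/2}\|_F^2
&\le\frac{(1+\kappa)^2}{4\kappa}\|\Gamma\|_F^4=\frac{(1+\kappa)^2}{4\kappa}\langle\Gamma,\Lambda\rangle^2\\
&\le\frac{(1+\kappa)^2}{4\kappa}\|\Lambda\Sigma^{1/2}\|_F^2\,\|\Gamma\Sigma^{-1/2}\|_F^2.
\end{align*}
Cancel the common factor and add $\langle\Sigma,M_0\rangle$ to both sides.
Since the constant is at least one, it bounds the quotient in~\eqref{eq:exact}.

For sharpness, let $p=c\ge2$, $a=(c-1)^{-1/2}$, and
\[
M_0=0,\qquad\Gamma=\diag(1,a,\dots,a),\qquad\Lambda=\frac{2}{1+\kappa}\diag(1,\kappa a,\dots,\kappa a).
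\]
Then $\langle\Gamma,\Lambda\rangle=2=\|\Gamma\|_F^2$.
The covariance $\diag(\kappa,1,\dots,1)$ shows that $\Psi(\Gamma\tr\Gamma)\ge1+\kappa$.
By sublinearity, rotation invariance, and~\eqref{eq:proj},
\[
\Psi(\Lambda\tr\Lambda)\le\frac4{(1+\kappa)^2}\left(\kappa+\kappa^2\,g^{-1}\Big(\frac{g(\kappa)}{c-1}\Big)\right)\longrightarrow\frac{4\kappa}{1+\kappa}.
\]
Theorem~\ref{thm:exact} completes the proof.
\end{proof}

For example, for the W2 ball of radius $0.1$, a standard optimum is within $1\%$ of the optimal DR cost on every plant.

\section{The best common controller}\label{sec:common}

The state-feedback theorem of~\cite{source} also says that one controller serves all ambiguity sets.
In this section, we ask how well this can be approximated when the controller need not be a standard optimum.
Define
\[
\sigma_c\Let\sup_{\text{plants in }\mathfrak P_c}\ \inf_{K\in\Ks}\ \sup_{\D\text{ rotation-invariant}}\ \frac{\vD(K)}{\vD\opt},
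\]
where $p$ is arbitrary.
We compare all rotation-invariant costs at once through approximate majorization, as is done for symmetric objectives in~\cite{goel}.
The following inequality provides the sharp leading constant.

\begin{Lem}[Approximate majorization]\label{lem:major}
Let $c\ge1$ and $\omega=\sqrt c$.
Suppose that $a_1\ge\dots\ge a_c\ge0$ and $b_1\ge\dots\ge b_c\ge0$ satisfy
\begin{equation}\label{eq:ab}
\sum_{i=1}^ca_i^2+\omega a_1^2\le\sum_{i=1}^ca_ib_i+\omega a_1b_1.
\end{equation}
Then $\sum_{i\le j}a_i^2\le\theta\sum_{i\le j}b_i^2$ for every $j\le c$, where $\theta\Let(1+\sqrt{1+\omega})^2/4$.
\end{Lem}

\begin{proof}
If $b_1=0$, all $a_i$ vanish.
Otherwise fix $j$, scale so that $\sum_{i\le j}b_i^2=1$, and let $\tau=b_j^2\le1/j$.
Then $\sum_ib_i^2\le1+(c-j)\tau$ and $b_1^2\le1-(j-1)\tau$.
Completing squares in~\eqref{eq:ab} gives
\[
\sum_{i=1}^c(2a_i-b_i)^2+\omega(2a_1-b_1)^2\le\sum_{i=1}^cb_i^2+\omega b_1^2\le1+\omega+\tau(\omega+1)(\omega-j).
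\]
Suppose that $\sum_{i\le j}a_i^2>\theta$.
By the triangle inequality, the first sum on the left exceeds $1+\omega$.
This forces $j<\omega$.
Since $(\omega+1)(\omega-j)\le\omega(\omega+1-j)$, it also gives
\[
(2a_1-b_1)^2<\tau(\omega+1-j).
\]
Using $b_1\le\sqrt\tau+\sqrt{1-j\tau}$ and then the Cauchy--Schwarz inequality, we obtain
\[
2a_1<\sqrt\tau+\sqrt{1-j\tau}+\sqrt{j\tau}\,\sqrt{\frac{\omega+1-j}{j}}\le\frac{1+\sqrt{1+\omega}}{\sqrt j}.
\]
Hence $\sum_{i\le j}a_i^2\le ja_1^2<\theta$, a contradiction.
\end{proof}

\begin{Thm}[Common controller]\label{thm:common}
For every $c\ge2$,
\[
\frac{\sqrt{c-1}}4\;\le\;\sigma_c\;\le\;1+\frac14\Big(1+\sqrt{1+\sqrt c}\,\Big)^2.
\]
In particular, $\sigma_c=(1/4+o(1))\sqrt c$.
\end{Thm}

\begin{proof}
We begin with the upper bound.
Fix a plant in $\mathfrak P_c$, let $\omega$ and $\theta$ be as in Lemma~\ref{lem:major}, and put $N(G)=G^*G-M_0$ with $M_0$ from~\eqref{eq:split}.
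Consider
\begin{equation}\label{eq:design}
\min_{G\in\GG}\ \Trc\big(N(G)\big)+\omega\,\lambda_1\big(N(G)\big)
\;=\;\min_{G\in\GG}\ \max_{S\succeq0,\ \Trc (S)=1}\langle I+\omega S,N(G)\rangle.
\end{equation}
The objective is continuous and strongly convex on $\GG$, so it has a minimizer $G$.
The matrices $S$ form a compact convex set, and the payoff is convex in $G$ and affine in $S$.
Sion's minimax theorem~\cite{sion} therefore provides $S$ such that $(G,S)$ is a saddle point.
That is, $\langle S,N(G)\rangle=\lambda_1(N(G))$, and $G$ minimizes $\langle\Sigma,G^*G\rangle$ for $\Sigma=I+\omega S\succ0$.

Let $K'\in\Ks$, and apply Proposition~\ref{prop:reduce} with this $\Sigma$ and $G'=G_{K'}$.
Let $a_i$ and $b_i$ be the singular values of $\Gamma$ and $\Lambda$, in decreasing order and padded with zeros to length $c$.
Since $N(G)=\Gamma\tr\Gamma$, the last relation in~\eqref{eq:reduce} and von Neumann's trace inequality~\cite[Sec.~7.4]{horn} yield
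\[
\sum_ia_i^2+\omega a_1^2=\Trc(\Gamma\tr\Lambda)+\omega\Trc(S\Gamma\tr\Lambda)\le\sum_ia_ib_i+\omega a_1b_1.
\]
For rotation-invariant $\D$ and $N\succeq0$, the same trace inequality gives
\[
\Psi(N)=\max_{\Sigma'\in\CC}\sum_i\lambda_i(\Sigma')\lambda_i(N).
\]
Lemma~\ref{lem:major} and summation by parts then imply $\Psi(\Gamma\tr\Gamma)\le\theta\,\Psi(\Lambda\tr\Lambda)$.
Therefore
\[
\Psi(G^*G)\le\Psi(M_0)+\theta\,\Psi(\Lambda\tr\Lambda)\le(1+\theta)\,\vD(K').
\]
As $K'$ is arbitrary, $\Psi(G^*G)\le(1+\theta)\vD\opt$.

It remains to pass from $G$ to a controller.
The map $G\mapsto\Psi(G^*G)^{1/2}$ is a norm bounded by $\sqrt\kappa\,\|\cdot\|_F$, and $\vD\opt\ge\kappa\vS\opt/p$.
Hence, for every $K\in\Ks$,
\[
\big(\vD(K)/\vD\opt\big)^{1/2}\le\sqrt{1+\theta}+\sqrt{p/\vS\opt}\;\|G_K-G\|_F.
\]
The last term does not depend on $\D$, and it can be made arbitrarily small because $G\in\GG$.
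This proves the upper bound.

For the lower bound, let $p=c$, $r=(c-1)^{1/4}$, $\nu=1+r^{-2}$, and
\[
M_0=0,\qquad\Gamma=\diag(1,r^{-3},\dots,r^{-3}),\qquad\Lambda=\frac{\nu}{1+r}\,I.
\]
Since $\|\Gamma\|_F^2=\nu$ and $\Trc(\Gamma)=1+r$, the triple is admissible.
Take the plant of Proposition~\ref{prop:realize}.
Suppose that $K\in\Ks$ is within a factor $\varrho$ of optimal for two rotation-invariant sets: the singleton $\{\mathcal N(0,I)\}$ and the zero-mean laws with $\EE\|w\|_2^2\le1$.
Comparing $K$ with $K\opt$ and $K'$, respectively, gives
\[
\|G_K\|_F^2\le\varrho\nu\le\varrho\nu^2,\qquad\lambda_1(M_K)\le\frac{\varrho\,\nu^2}{(1+r)^2}.
\]
Optimality of $G_{K\opt}$ on the affine space $\GG$ gives $\langle G_{K\opt},G_K\rangle=\nu$.
The first column of $G_{K\opt}$ has norm $1$, and its other columns together have Frobenius norm $1/r$.
Thus
\[
\nu\le\lambda_1(M_K)^{1/2}+\frac1r\|G_K\|_F\le\frac{2\nu\sqrt\varrho}{r}.
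\]
We conclude that $\varrho\ge r^2/4=\sqrt{c-1}/4$.
\end{proof}

The design problem~\eqref{eq:design} is convex in the closed-loop response and does not involve the ambiguity set.
For large $c$, it lowers the worst loss from about $c/4$ to about $\sqrt c/4$.
The lower bound already holds for a controller that must serve only the nominal law and the W2 balls of all radii, because $\Psi(I)/\kappa\to1$ as $\epsilon\to\infty$ by~\eqref{eq:proj}.
The same is true for the KL balls.

\section{Final Remarks}\label{sec:final}

The exact distributional robustness of standard $\Ht$ synthesis is lost as soon as one state is unmeasured.
For isotropic ambiguity sets, however, the loss is bounded by a function of the number of unmeasured states alone, and $\phi$ is the smallest such function.
We close by describing the scope of these results.

\textbf{Other nominal covariances.}
If the nominal covariance is $\Sigma_0\succ0$ and the controller is designed for it, our results apply to the whitened disturbance $\Sigma_0^{-1/2}w$.
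The KL divergence is invariant under this change, so the KL constants hold for every $\Sigma_0\succ0$.
The whitened Frobenius and W2 balls are in general not isotropic.
Theorem~\ref{thm:exact} and the bound $\phi(c\kappa/\underline\kappa)$ still apply to them, but we do not claim the bound $\phi(c)$.

\textbf{Other controller classes.}
The upper bounds use the fact that the closed-loop responses form an affine space.
They do not cover static output feedback, for which even stabilization is NP-hard~\cite{lofberg,ahmadi}.
All comparisons in this paper are among LTI controllers, and all disturbances are i.i.d.\ with zero mean.

\textbf{Remaining constants.}
For a given ball with both $c$ and $\epsilon$ fixed,~\eqref{eq:exact} determines the price, but we have not evaluated it in closed form.
For $\sigma_c$, and for the Frobenius ball at its worst radius, we have determined only the leading term as $c\to\infty$.

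\begin{thebibliography}{99}
\small

\bibitem{ahmadi}
A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang.
Complexity of output feedback stabilization.
arXiv:2609.20636, 2026.

\bibitem{bloomfield}
P.~Bloomfield and G.~S. Watson.
The inefficiency of least squares.
\emph{Biometrika}, 62, 1975.

\bibitem{gelbrich}
M.~Gelbrich.
On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces.
\emph{Mathematische Nachrichten}, 147, 1990.

\bibitem{goel}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
\emph{Algorithmica}, 44, 2006.

\bibitem{gramlich}
D.~Gramlich, S.~Yan, C.~W. Scherer, and C.~Ebenbauer.
Distributionally robust LMI synthesis for LTI systems.
arXiv:2509.23493, 2025.

\bibitem{heffes}
H.~Heffes.
The effect of erroneous models on the Kalman filter response.
\emph{IEEE Transactions on Automatic Control}, 11, 1966.

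\bibitem{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{lindquist}
A.~Lindquist and G.~Picci.
\emph{Linear Stochastic Systems: A Geometric Approach to Modeling, Estimation and Identification}.
Springer, 2015.

\bibitem{lofberg}
J.~L\"ofberg.
Static output-feedback stabilization is NP-hard.
arXiv:2609.16886, 2026.

\bibitem{looze}
D.~P. Looze, H.~V. Poor, K.~S. Vastola, and J.~C. Darragh.
Minimax control of linear stochastic systems with noise uncertainty.
\emph{IEEE Transactions on Automatic Control}, 28, 1983.

\bibitem{schobi}
A.~Sch\"obi, N.~Lanzetti, F.~D\"orfler, R.~D'Andrea, and A.~Terpin.
Distributionally robust linear quadratic Gaussian regulator with stationary distributions.
arXiv:2410.22826, 2024.

\bibitem{source}
A.~Sharifi Kolarijani, P.~Mohajerin Esfahani, T.~Keviczky, and M.~A. Sharifi Kolarijani.
Benign geometry and distributional robustness of $\Ht$ synthesis.
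arXiv:2609.24421, 2026.

\bibitem{sion}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8, 1958.

\bibitem{taskesen}
B.~Ta\c{s}kesen, D.~A. Iancu, \c{C}.~Ko\c{c}yi\u{g}it, and D.~Kuhn.
Optimality of linear policies in distributionally robust linear quadratic control.
arXiv:2508.11858, 2025.

\bibitem{tse}
E.~Tse and M.~Athans.
Optimal minimal-order observer-estimators for discrete linear time-varying systems.
\emph{IEEE Transactions on Automatic Control}, 15, 1970.

\bibitem{verdu}
S.~Verd\'u and H.~V. Poor.
Minimax linear observers and regulators for stochastic systems with uncertain second-order statistics.
\emph{IEEE Transactions on Automatic Control}, 29, 1984.

\bibitem{watson}
G.~S. Watson.
Serial correlation in regression analysis.~I.
\emph{Biometrika}, 42, 1955.

\bibitem{zdg}
K.~Zhou, J.~C. Doyle, and K.~Glover.
\emph{Robust and Optimal Control}.
Prentice Hall, 1996.

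\end{thebibliography}

\end{document}
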